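\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\T}{\intercal}
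\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Parameter-Free Convergence Rate for Gibbs Sampling\\
in Dual Gaussian Graphical Models via Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For homogeneous thin-membrane models on graphs with cycles, Khodabandeh and
Molkaraie showed that the random-sweep Gibbs sampler in the dual domain has a
relaxation time of $1+2s^2/\sigma^2$ sweeps. This value does not depend on the
graph, but it diverges with the coupling strength $s/\sigma$. We remove the
dependence on the parameters as well. Our sampler changes its set of free
variables by random pivots as it runs. On every connected graph with $m$ edges,
for arbitrary vertex and edge variances, and for all square-integrable
statistics, its relaxation time is at most $1+p(1+\ln m)$ sweeps. Here $1/p$ is
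the mean number of pivots per Gibbs update, and a pivot costs
$\mathcal{O}(\log m)$ operations. The rate per sweep can therefore be brought
arbitrarily close to $e^{-1}$, the asymptotic rate for independent variables.
The bound is tight up to a constant factor for every $p$. For homogeneous
models of bounded degree, the work per relaxation time falls from order
$m(1+s^2/\sigma^2)$ to $\mathcal{O}(m\log^2(2+s/\sigma))$. The rate bound
extends to smooth, strongly log-concave dual factors. We also show that the
faster effective rate proposed for the original sampler does not hold for
marginal variances.
\end{abstract}

\section{Introduction}

We consider Gibbs sampling for a Gaussian graphical model with a thin-membrane
prior. The underlying graph $G=(\V,\E)$ is simple and connected, with $n$
vertices and $m\ge2$ edges. The goal is to estimate quantities such as the
marginal variances.

Khodabandeh and Molkaraie~\cite{KM} proposed running the random-sweep Gibbs
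sampler on the dual normal factor graph~\cite{Forney} of the model. We call
their algorithm the \emph{baseline sampler}. Suppose that $G$ has a cycle, that
all vertex variances equal $s^2$, and that all edge variances equal $\sigma^2$.
Their main result~\cite[Proposition 4]{KM} gives the rate per sweep as
\begin{equation}\label{eq:rd}
r_{\mathrm d}=\Big(1-\frac{\gamma}{m}\Big)^m,\qquad
\gamma=\frac{\sigma^2}{\sigma^2+2s^2}.
\end{equation}
The relaxation time is thus $1/\gamma$ sweeps on every such graph, and
$r_{\mathrm d}\to1$ as $s/\sigma\to\infty$. For statistics of the dual vertex
variables, \cite[Proposition 5]{KM} states a faster effective rate, determined
by the algebraic connectivity of $G$. That rate is correct for linear
statistics. We show, however, that the marginal variance of a vertex on a cycle
converges no faster than $r_{\mathrm d}^2$. Strong coupling therefore remains
an obstacle.

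We remove this obstacle. The dual variables form a circulation on a graph with
one extra vertex, and the edges outside any spanning tree of that graph can
serve as free variables. The baseline sampler always uses the same tree. Our
sampler exchanges one tree edge at each step, and with probability $p$ it also
performs a Gibbs update. As in~\cite{KM}, a sweep contains $m$ Gibbs updates
(here on average). Theorem~\ref{thm:main} shows that the relaxation time $\tau$,
in sweeps, satisfies
\begin{equation}\label{eq:intro}
1\le\tau\le1+pH_m,\qquad H_m=1+\tfrac12+\dots+\tfrac1m ,
\end{equation}
for all graphs, all homogeneous or non-homogeneous parameters, and all
statistics. Table~\ref{tab:compare} compares the two samplers, with the cost of
the pivots included.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
Sampler & Models & Relaxation time (sweeps) & Operations per relaxation time\\
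\midrule
Baseline~\cite{KM} & homogeneous, with cycles & $1+2s^2/\sigma^2$
 & $\Theta(m(1+s^2/\sigma^2))$\\[2pt]
Pivoting, $p=\varepsilon/H_m$ & all & $\le1+\varepsilon$
 & $\mathcal{O}(\varepsilon^{-1}m\log^2m)$\\[2pt]
Pivoting, $p=1$ & all & $\le1+H_m$ & $\mathcal{O}(m\log^2m)$\\[2pt]
Pivoting, $p=1$ & homogeneous, bounded degree & $\mathcal{O}(\log(2+s/\sigma))$
 & $\mathcal{O}(m\log^2(2+s/\sigma))$
\end{tabular}
\caption{Dual Gibbs samplers ($0<\varepsilon\le1$). The last operation count is
an expectation, with the tree in its stationary law.}
\label{tab:compare}
\end{table}

Sharp bounds for Gibbs samplers in fixed coordinates are given
in~\cite{ALZ,CS}, and non-uniform selection probabilities are studied
in~\cite{Power}. These bounds depend on the conditioning of the precision
matrix. Closer to our work is the Laplacian solver of Kelner, Orecchia, Sidford,
and Zhu~\cite{KOSZ}, which updates the fundamental cycles of one fixed spanning
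tree. Adding noise to its updates gives a Gibbs sampler whose relaxation time is
controlled by the average stretch of the tree, which can be made logarithmic or
nearly so~\cite{AN,Haj}. Example~\ref{ex:lattice} shows that no choice of a
fixed tree and of selection probabilities gives a uniformly bounded relaxation
time. Our sampler does, and it needs no low-stretch tree. Nearly linear time
approximate samplers based on matrix factorization are also known~\cite{Cheng}.
Our subject is the convergence of Gibbs sampling, and we make no claim to
improve on the running times of solver-based methods.

Several ingredients come from earlier work. Hazelton, McVeagh, and van
Brunt~\cite{HMB} proposed changing the basis at random while sampling, for
linear inverse problems with count data. The chain on trees is the edge-exchange
walk of~\cite{RTF}, whose mixing time was determined in~\cite{ALOVV}. We use an
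operator inequality for such walks from~\cite{KO,ALOV}, and we bound the
spectral gap by a dual certificate of the kind used for hit-and-run by Kook and
Vempala~\cite{KV}. The new difficulty is that successive update directions are
strongly dependent, since a step changes at most one edge of the tree. We
control this dependence by combining a resolvent bound with a martingale of
projections.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:fixed} the
limitations of a fixed tree. Section~\ref{sec:random} develops the tools on
random trees. The sampler, its rate, and its cost are treated in
Section~\ref{sec:pivot}. Open questions appear in Section~\ref{sec:future}, and
the Appendix shows that~\eqref{eq:intro} is tight.

\section{The Model}\label{sec:model}

Let $\B$ be an oriented incidence matrix of $G$, and let
$\mathbf D_s=\operatorname{diag}(s_v^2)$ and
$\mathbf D_\sigma=\operatorname{diag}(\sigma_e^2)$ have positive diagonals. The
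primal vector $\X$ is centered Gaussian with precision matrix
$\mathbf D_s^{-1}+\B\mathbf D_\sigma^{-1}\B^\T$. The dual edge vector
$\tilde\Y$ is centered Gaussian with precision matrix
$\mathbf R=\mathbf D_\sigma+\B^\T\mathbf D_s\B$, and the dual vertex vector is
$\tilde\X=\B\tilde\Y$. By~\cite[Proposition 2]{KM},
\begin{equation}\label{eq:wood}
\Cov(\X)=\mathbf D_s-\mathbf D_s\Cov(\tilde\X)\mathbf D_s .
\end{equation}

Let $\hat G$ be obtained from $G$ by adding a \emph{ground} vertex joined to
every $v\in\V$. We index the ground edge at $v$ by $v$, so that $\hat G$ has
edge set $\hat\E=\E\cup\V$. With a suitable orientation of the ground edges,
$\Z=(\tilde\Y,\tilde\X)$ ranges over the $m$-dimensional space
$\Cs\subset\mathbb R^{\hat\E}$ of circulations on $\hat G$. Put
$w_e=\sigma_e^2$ and $w_v=s_v^2$, and give $\Cs$ the inner product
\[
\langle\z,\z'\rangle=\sum_{i\in\hat\E}w_iz_iz_i'.
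\]
The law $\pi$ of $\Z$ is then the standard Gaussian law on $\Cs$. Norms,
transposes, and gradients on $\Cs$ refer to this inner product. Define
$\ba_i\in\Cs$ by $\langle\ba_i,\z\rangle=\sqrt{w_i}\,z_i$ for $\z\in\Cs$. Then
\begin{equation}\label{eq:frame}
\sum_{i\in\hat\E}\ba_i\ba_i^\T=\I .
\end{equation}

A set $S\subset\hat\E$ of size $m$ is an \emph{information set} if
$(z_i)_{i\in S}$ determines $\z\in\Cs$. Equivalently, $T=\hat\E\setminus S$ is
a spanning tree of $\hat G$. For $i\in S$, let $\bc_i$ be the circulation with
entries $\pm1$ around the unique cycle of $T\cup\{i\}$, and let
$\bu_i=\bc_i/\|\bc_i\|$. Both depend on $S$, and we also write $\bc_i$ for the
cycle itself.

The \emph{Gibbs update} of $z_i$, given the other variables in $S$, resamples
$\z$ from $\pi$ conditioned on the line $\z+\mathbb R\bu_i$. Explicitly,
\begin{equation}\label{eq:update}
\z\leftarrow(\I-\bu_i\bu_i^\T)\z+\xi\bu_i,\qquad \xi\sim\mathcal N(0,1).
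\end{equation}
In all samplers below, the directions are chosen independently of $\z$. Let
$\M_t$ be the ordered product of the projections $\I-\bu_i\bu_i^\T$ applied in
the first $t$ steps. By induction, conditionally on the directions and on
$\Z^{(0)}$,
\begin{equation}\label{eq:law}
\Z^{(t)}\sim\mathcal N\big(\M_t\Z^{(0)},\,\I-\M_t\M_t^\T\big).
\end{equation}

Each sampler has a self-adjoint, positive semidefinite transition operator $K$.
Its spectral gap $\delta$ is the infimum of $(f,(I-K)f)/\Var(f)$ over
nonconstant $f$, computed under the stationary law. Thus $K^t$ contracts every
centered statistic in $L^2$ by the factor $(1-\delta)^t$.

\section{Gibbs Sampling on a Fixed Information Set}\label{sec:fixed}

The baseline sampler takes $S=\E$ and chooses $i\in S$ uniformly. In a
homogeneous model, the effective rate stated in~\cite[Proposition 5]{KM} is
\[
r_{\mathrm d}^{\mathrm{eff}}
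=\Big(1-\frac{\sigma^2+s^2\lambda_2}{(\sigma^2+2s^2)m}\Big)^m,
\]
where $\lambda_2$ is the algebraic connectivity of $G$.

\begin{proposition}\label{prop:counter}
In a homogeneous model, let $v$ lie on a cycle of $G$ of length $g$, and start
the baseline sampler at $\mathbf 0$. After $t\ge1$ updates,
\begin{equation}\label{eq:counter}
s^2\big(\Var_\pi(\tilde X_v)-\Var(\tilde X_v^{(t)})\big)
\ge\frac{\gamma(1-\gamma)}{mg}\Big(1-\frac\gamma m\Big)^{2t-2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\z^\circ$ be the circulation of norm one around the given cycle. It
vanishes on the ground edges. Hence
$\langle\bu_e,\z^\circ\rangle\bu_e=\gamma z_e^\circ\bc_e$, with $\bc_e$ oriented
along $e$. Summing over $e\in\E$ gives
$\sum_e\bu_e\bu_e^\T\z^\circ=\gamma\z^\circ$, so that
$\EE\M_{t-1}\z^\circ=(1-\gamma/m)^{t-1}\z^\circ$.

By~\eqref{eq:law}, the left side of~\eqref{eq:counter} equals
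$\EE\|\M_t^\T\ba_v\|^2\ge\EE\langle\ba_v,\M_t\z^\circ\rangle^2$. Condition on
the last edge updated and apply Jensen's inequality. Since
$\langle\ba_v,\z^\circ\rangle=0$, we obtain the lower bound
\[
\Big(1-\frac\gamma m\Big)^{2t-2}\,\frac1m\sum_{e\in\E}
\langle\ba_v,\bu_e\rangle^2\langle\bu_e,\z^\circ\rangle^2 .
\]
Each of the two cycle edges at $v$ contributes
$\frac{1-\gamma}{2}\cdot\frac\gamma g$ to the sum.
\end{proof}

The rate of this marginal variance is therefore at least $r_{\mathrm d}^2$. If
$s^2\lambda_2\ge\sigma^2$, then
$r_{\mathrm d}^{\mathrm{eff}}\le(1-2\gamma/m)^m<r_{\mathrm d}^2$, so the
effective rate fails for this statistic. The reason is that the cycle space of
$G$ is invariant under the average update but not under individual updates. The
prefactor in~\eqref{eq:counter} is small at strong coupling, so there is no
conflict with the fast initial decay observed in~\cite{KM}.

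Other fixed information sets also fail to give a uniform rate.

\begin{example}\label{ex:lattice}
Let $G$ be a homogeneous square lattice with $s^2/\sigma^2\ge m\ln m$. Fix any
information set $S$, and update $i\in S$ with any probability $q_i$. For
$e\in S\cap\E$, the test function $z_e$ gives
$\delta\Var_\pi(Z_e)\le q_e/\|\bc_e\|^2$. Since $e$ lies on a cycle of length
four, $\Var_\pi(Z_e)\ge1/(4\sigma^2)$. Thus
\[
\frac1\delta\ge\frac1{4\sigma^2}\sum_{e\in S\cap\E}\|\bc_e\|^2 .
\]
If $T\cap\E$ is not a spanning tree of $G$, one term of the sum is at least
$2s^2$. Otherwise we use the theorem of~\cite{AKPW} that the fundamental cycles
of any spanning tree of the square lattice have total length $\Omega(m\log m)$.
In both cases the relaxation time is $\Omega(\log m)$ sweeps.
\end{example}

\section{Random Information Sets}\label{sec:random}

Let $\mu(S)\propto\prod_{i\in S}w_i$ be a probability law on information sets.
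For $A\subset\hat\E$, let $\bPi_A$ be the orthogonal projection onto
$\{\z\in\Cs:z_i=0\text{ for }i\in A\}$. Starting from $A_0=\emptyset$, define
\begin{equation}\label{eq:seq}
\Pr\big(A_{k+1}=A_k\cup\{i\}\mid A_0,\dots,A_k\big)
=\frac{\|\bPi_{A_k}\ba_i\|^2}{m-k},\qquad0\le k<m.
\end{equation}
These probabilities sum to one by~\eqref{eq:frame}. This is the standard
sequential construction of a determinantal process~\cite{HKPV}.

\begin{lemma}\label{lem:mart}
The set $A_m$ has law $\mu$, and given $A_m$ its elements arrive in uniformly
random order. The matrices $\N_k=\frac{m}{m-k}\bPi_{A_k}$, $0\le k<m$, form a
martingale with $\N_0=\I$, and
\begin{equation}\label{eq:N2}
\EE\N_k^2=\frac m{m-k}\I,\qquad\EE(\N_k-\I)^2=\frac k{m-k}\I .
\end{equation}
\end{lemma}

\begin{proof}
By Gram--Schmidt orthogonalization, each ordering of $S$ has probability
$\det(\ba_i:i\in S)^2/m!$. The matrix of
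$\tilde{\mathbf y}\mapsto(\tilde{\mathbf y},\B\tilde{\mathbf y})$ is totally
unimodular. The squared determinant therefore equals
$\prod_{i\in S}w_i/\det\mathbf R$ for information sets, and zero otherwise.

Put $\bb_i=\bPi_{A_k}\ba_i$. Adding $i$ subtracts $\bb_i\bb_i^\T/\|\bb_i\|^2$
from $\bPi_{A_k}$. By~\eqref{eq:frame} and~\eqref{eq:seq}, this matrix has
conditional mean $\bPi_{A_k}/(m-k)$, which proves the martingale property.
Finally, $\N_k^2=\frac m{m-k}\N_k$ gives~\eqref{eq:N2}.
\end{proof}

For $S\sim\mu$, define
\begin{equation}\label{eq:omega}
\F=\sum_{i\in S}\bu_i\bu_i^\T,\qquad\omega=\lambda_{\max}(\EE\F^2).
\end{equation}
Since $\bPi_{S\setminus\{i\}}=\bu_i\bu_i^\T$, the case $k=m-1$ of
Lemma~\ref{lem:mart} gives $\EE\F=\I$. This is a form of Kirchhoff's spanning
tree formula~\cite{NS}. As $\F\preceq m\I$, it follows that $1\le\omega\le m$.

The next lemma bounds correlations between functions of the sets $A_k$. Part (a)
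and inequality~\eqref{eq:comm} are known from the theory of basis-exchange
walks~\cite{KO,ALOV}. We include their short proofs.

\begin{lemma}\label{lem:res}
Let $f$ be a function of $A_m$ with values in a real Hilbert space. Put
$f_k=\EE[f\mid A_k]$ and $d_k=\EE\|f_k-f_{k-1}\|^2$.
\begin{enumerate}
\item[(a)] $d_1\le d_2\le\dots\le d_m$.
\item[(b)] Let $1\le k<m$, let $h$ be a mean-zero function of $A_k$ with values
in the same space, and put $h_l=\EE[h\mid A_l]$. Then
\[
\big(\EE(f,h)\big)^2\le m\,d_m
\Big(\sum_{l=1}^k\frac{\EE\|h_l\|^2}{l}-\frac{\EE\|h_k\|^2}{k+1}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\EE f=0$. We treat real-valued functions, because the operator
inequalities below remain valid after tensoring with the identity of a Hilbert
space.

Let $\mathcal F_k$ be the space of mean-zero functions of $A_k$, with inner
product $[h,h']=\EE hh'$. Let $D_k:\mathcal F_k\to\mathcal F_{k-1}$ be
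conditional expectation. By Lemma~\ref{lem:mart}, its adjoint is
$D_k^*h(A)=\frac1k\sum_{i\in A}h(A\setminus\{i\})$. Put
\[
\Lambda_k=k(I-D_k^*D_k),\qquad\Lambda_k'=k(I-D_kD_k^*),
\]
so that $[f_k,\Lambda_kf_k]=kd_k$. We first show that
\begin{equation}\label{eq:comm}
\Lambda_k'\succeq\Lambda_{k-1},\qquad2\le k\le m.
\end{equation}

Take $h\in\mathcal F_{k-1}$ and condition on $A_{k-2}=A$. Let $j=m-k+2$,
$\bb_i=\bPi_A\ba_i$, and
$\W=\sum_{i:\bb_i\ne\mathbf 0}h(A\cup\{i\})\bb_i\bb_i^\T$. The next two elements
are $(i,i')$ with probability
$(\|\bb_i\|^2\|\bb_{i'}\|^2-\langle\bb_i,\bb_{i'}\rangle^2)/(j(j-1))$. Since
$\W$ has rank at most $j$, we have $\tr\W^2\ge(\tr\W)^2/j$. Therefore
\[
\EE\big[h(A\cup\{i\})h(A\cup\{i'\})\mid A\big]
=\frac{(\tr\W)^2-\tr\W^2}{j(j-1)}
\le\Big(\frac{\tr\W}{j}\Big)^2=\big(D_{k-1}h(A)\big)^2 .
\]
Expanding $(D_k^*h)^2$ and using exchangeability gives
$k\,\EE(D_k^*h)^2\le\EE h^2+(k-1)\EE(D_{k-1}h)^2$, which is~\eqref{eq:comm}.

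We have $\Lambda_1=I$. If $\Lambda_{k-1}\succeq I$, then~\eqref{eq:comm} gives
$\|D_k\|^2\le1-1/k$, and hence $\Lambda_k\succeq I$. Both bounds thus hold for
all $k$. Part (a) follows from
\[
(k-1)d_{k-1}\le[D_kf_k,\Lambda_k'D_kf_k]=[f_k,D_k^*D_k\Lambda_kf_k]\le(k-1)d_k,
\]
where the last step uses that $D_k^*D_k$ commutes with $\Lambda_k$.

For (b), expand the inverses as geometric series and recall that inversion
reverses the order in~\eqref{eq:comm}. For $2\le l\le m$, this gives
\begin{align}
\Lambda_l^{-1}&=\tfrac1lI+D_l^*(\Lambda_l')^{-1}D_l
 \preceq\tfrac1lI+D_l^*\Lambda_{l-1}^{-1}D_l,\label{eq:r1}\\
D_l\Lambda_l^{-1}D_l^*&=(\Lambda_l')^{-1}-\tfrac1lI
 \preceq\Lambda_{l-1}^{-1}-\tfrac1lI.\label{eq:r2}
\end{align}
Iterating~\eqref{eq:r1} yields $[h,\Lambda_k^{-1}h]\le\sum_{l\le k}\EE h_l^2/l$.
By the Cauchy--Schwarz inequality,
\[
(\EE fh)^2=[f_{k+1},D_{k+1}^*h]^2
\le(k+1)d_{k+1}\,[h,D_{k+1}\Lambda_{k+1}^{-1}D_{k+1}^*h].
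\]
Now apply~\eqref{eq:r2} with $l=k+1$, together with part (a).
\end{proof}

\section{Gibbs Sampling with Pivoting}\label{sec:pivot}

Fix $p\in(0,1]$. The state of the \emph{pivoting sampler} is a pair $(S,\z)$.
One step consists of the following operations.
\begin{enumerate}
\item[i)] Choose $i\in S$ uniformly.
\item[ii)] With probability $p$, apply the Gibbs update along $\bu_i$.
\item[iii)] Choose an edge $i'$ of the cycle $\bc_i$ with probability
$w_{i'}/\|\bc_i\|^2$, and replace $S$ by $(S\setminus\{i\})\cup\{i'\}$. The
choice $i'=i$ is allowed.
\end{enumerate}
A sweep consists of $m/p$ steps, and so contains $m$ Gibbs updates on average.
The relaxation time in sweeps and the rate per sweep are
\[
\tau=\frac{p}{m\delta},\qquad r=(1-\delta)^{m/p}\le e^{-1/\tau}.
\]

\subsection{Convergence Rates}

In this subsection only, we allow non-Gaussian dual factors. Let $\pi$ have
density proportional to $e^{-U}$ on $\Cs$, where
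\begin{equation}\label{eq:kappa}
U(\z)=\sum_{i\in\hat\E}U_i(z_i),\qquad U_i\in C^\infty(\mathbb R),\qquad
w_i\le U_i''\le\kappa w_i .
\end{equation}
Then $\I\preceq\nabla^2U\preceq\kappa\I$. The model of Section~\ref{sec:model}
has $\kappa=1$.

By Lemma~\ref{lem:mart}, step i) draws $A_{m-1}$ given $A_m=S$. Step iii) draws
a new $A_m$ given $A_{m-1}$, because
$\langle\ba_{i'},\bu_i\rangle^2=w_{i'}/\|\bc_i\|^2$ on the cycle. For a function
$f(S,\z)$, let $Df=\EE[f(A_m,\z)\mid A_{m-1}]$. Let $J$ be conditional
expectation under $\pi$ along lines parallel to the range of $\bPi_{A_{m-1}}$.
The transition operator is
\[
K=D^*\big((1-p)I+pJ\big)D .
\]
Hence $\mu\times\pi$ is stationary, and $K$ is self-adjoint and positive
semidefinite. We regard $f$ as a function of $A_m$ with values in $L^2(\pi)$. In
the notation of Lemma~\ref{lem:res},
\begin{equation}\label{eq:dir}
(f,(I-K)f)=d_m+p\,d_*,\qquad d_*=\EE\|f_{m-1}-Jf_{m-1}\|_\pi^2 .
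\end{equation}

For $\psi\in C_c^\infty(\Cs)$ and a symmetric matrix $\N$, put
$\Lop_\N\psi=\langle\nabla U,\N\nabla\psi\rangle-\tr(\N\nabla^2\psi)$. This
expression is linear in $\N$. The following facts are standard consequences of
integration by parts; see, e.g.,~\cite{CFM}.

\begin{lemma}\label{lem:boch}
\begin{enumerate}
\item[(a)] For each $\psi$ there is a matrix $\bGa\succeq\mathbf 0$ such that
$\tr\bGa\le\kappa\|\Lop_\I\psi\|_\pi^2$ and
$\|\Lop_\N\psi\|_\pi^2\le\tr(\N^2\bGa)$ for all symmetric $\N$.
\item[(b)] $\Lop_{\bu\bu^\T}\psi$ has conditional mean zero on every line
parallel to $\bu$.
\item[(c)] The functions $\Lop_\I\psi$ are dense in the mean-zero subspace of
$L^2(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two integrations by parts give the Bochner identity
\[
\|\Lop_\N\psi\|_\pi^2=\int\Big(\tr\big((\N\nabla^2\psi)^2\big)
+\langle\N\nabla\psi,\nabla^2U\,\N\nabla\psi\rangle\Big)d\pi .
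\]
Take $\bGa=\int((\nabla^2\psi)^2+\kappa\nabla\psi\nabla\psi^\T)\,d\pi$. The bound
on $\|\Lop_\N\psi\|_\pi$ follows from $\tr(\W^2)\le\tr(\W^\T\W)$ and
$\nabla^2U\preceq\kappa\I$. The bound on $\tr\bGa$ follows from the case $\N=\I$
and $\nabla^2U\succeq\I$.

Part (b) holds because
$e^{-U}\Lop_{\bu\bu^\T}\psi=-\partial_\bu(e^{-U}\partial_\bu\psi)$.

For (c), let $h\in L^2(\pi)$ be orthogonal to all $\Lop_\I\psi$. By elliptic
regularity, $h$ is smooth and $\Lop_\I h=0$. Then
$\int\|\nabla(\chi h)\|^2d\pi=\int h^2\|\nabla\chi\|^2d\pi$ for
$\chi\in C_c^\infty$. Taking $\chi$ equal to one on growing balls, with
gradients tending uniformly to zero, shows that $h$ is constant.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every connected graph, all positive variances $s_v^2$ and $\sigma_e^2$, and
every $p\in(0,1]$, the pivoting sampler satisfies
\begin{equation}\label{eq:main}
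1\le\tau\le1+p\min\{H_m,\ 3+2\ln\omega\}.
\end{equation}
In particular, $p=\varepsilon/H_m$ with $0<\varepsilon\le1$ gives the universal
rate
\begin{equation}
r\le\exp\Big(-\frac1{1+\varepsilon}\Big).
\end{equation}
For factors satisfying~\eqref{eq:kappa}, the upper bound in~\eqref{eq:main}
holds after multiplication by $\kappa$.
\end{theorem}

\begin{proof}
For the lower bound, take $f=\langle\bv,\z\rangle$ with $\|\bv\|=1$. In the
Gaussian model, $\Var(f)=1$, $d_m=0$, and $d_*=\bv^\T(\EE\F)\bv/m=1/m$. Hence
$\delta\le p/m$.

For the upper bound, let $f\in L^2(\mu\times\pi)$. By Lemma~\ref{lem:res}(a),
\begin{equation}\label{eq:var}
\Var(f)=\Var_\pi(f_0)+\sum_{k=1}^md_k\le\Var_\pi(f_0)+m\,d_m .
\end{equation}
We bound $\Var_\pi(f_0)$ by duality. Fix $\psi$ with $\|\Lop_\I\psi\|_\pi=1$,
and put $g_l=\Lop_{\N_l}\psi$ for $0\le l<m$. By Lemmas~\ref{lem:mart}
and~\ref{lem:boch}(a), $(g_l)$ is a martingale with $g_0=\Lop_\I\psi$, and
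\begin{equation}\label{eq:g}
\EE\|g_{m-1}\|_\pi^2\le\kappa m,\qquad
\EE\|g_l-g_0\|_\pi^2\le\frac{\kappa l}{m-l}.
\end{equation}
Fix $j\in\{1,\dots,m\}$, let $k=m-j$, and put
\[
\bar\N=\EE[\N_{m-1}\mid A_k,A_m]
=\frac mj\sum_{i\in A_m\setminus A_k}\bu_i\bu_i^\T,\qquad
\bar g=\Lop_{\bar\N}\psi ,
\]
where the $\bu_i$ refer to $S=A_m$. Conditioning gives
$\EE(f_{m-1},g_{m-1})_\pi=\EE(f,\bar g)_\pi$ and
$\EE(f_k,\bar g-g_k)_\pi=0$. Consequently,
\begin{equation}\label{eq:three}
(f_0,g_0)_\pi=\EE(f_{m-1},g_{m-1})_\pi-\EE(f,g_k-g_0)_\pi
-\EE(f-f_k,\bar g-g_k)_\pi .
\end{equation}
We estimate the three terms in turn.

\emph{First term.} Lemma~\ref{lem:boch}(b) gives $Jg_{m-1}=0$. We may thus
replace $f_{m-1}$ by $f_{m-1}-Jf_{m-1}$. By~\eqref{eq:g}, the square of the term
is at most $\kappa m\,d_*$.

\emph{Second term.} It vanishes if $k=0$. Otherwise, apply
Lemma~\ref{lem:res}(b) with $h=g_k-g_0$. The total coefficient of each
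$\EE\|h_l\|_\pi^2$ there is positive, so we may substitute~\eqref{eq:g}. Since
$j(k+1)\ge m$,
\[
\sum_{l=1}^k\frac1{m-l}-\frac{k}{(k+1)j}
=H_{m-1}-H_j+\frac1{j(k+1)}\le H_m-H_j .
\]
The square of the term is therefore at most $\kappa m\,d_m(H_m-H_j)$.

\emph{Third term.} Given $A_m$, the set $A_m\setminus A_k$ is a uniform subset
of size $j$. Separating diagonal and off-diagonal products gives
\[
\EE\bar\N^2=\frac{m^2}{j^2}\Big(\frac jm\,\EE\F
+\frac{j(j-1)}{m(m-1)}\,\EE(\F^2-\F)\Big).
\]
We have $\EE[\bar\N\mid A_k]=\N_k$ and $\EE\F=\I$. By~\eqref{eq:N2} and
$\omega\le m$,
\[
\EE(\bar\N-\N_k)^2=\EE\bar\N^2-\frac mj\I
=\frac{m(j-1)}{j(m-1)}\big(\EE\F^2-\I\big)\preceq\frac{j-1}{j}\,\omega\,\I .
\]
Lemma~\ref{lem:boch}(a) now gives
$\EE\|\bar g-g_k\|_\pi^2\le\kappa\omega(j-1)/j$, and Lemma~\ref{lem:res}(a)
gives $\EE\|f-f_k\|_\pi^2\le j\,d_m$. The square of the term is at most
$\kappa\omega(j-1)d_m$.

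Put $\beta_j=\sqrt{H_m-H_j}+\sqrt{\omega(j-1)/m}$. Take the supremum over $\psi$
in~\eqref{eq:three}, using Lemma~\ref{lem:boch}(c). We obtain
\[
\Var_\pi(f_0)\le\kappa m\big(\sqrt{d_*}+\beta_j\sqrt{d_m}\big)^2
\le\kappa m\Big(\frac1p+\beta_j^2\Big)(d_m+p\,d_*).
\]
Together with~\eqref{eq:dir} and~\eqref{eq:var}, this yields
$\tau\le\kappa(1+p(1+\beta_j^2))$. For $j=1$ we have $1+\beta_j^2=H_m$. For
$j=\lceil m/\omega\rceil$ we have $\beta_j\le\sqrt{\ln\omega}+1$, and so
$1+\beta_j^2\le3+2\ln\omega$.
\end{proof}

The limit $\tau=1$ cannot be improved by another rule for generating directions
independently of $\z$. Indeed, any random unit vector $\bu$ has
$\lambda_{\min}(\EE\bu\bu^\T)\le1/m$, so a linear test function again gives
$\tau\ge1$.

\subsection{Homogeneous Models}

In a homogeneous model, the second bound in~\eqref{eq:main} is independent of
the size of the graph. Let $\Delta$ be the maximum degree of $G$, and put
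$\ell=1+\Delta s^2/\sigma^2$. We write $v\leftrightarrow v'$ if $v$ and $v'$ lie
in the same component of the forest $(\V,T\cap\E)$.

\begin{proposition}\label{prop:hom}
In a homogeneous model with $S\sim\mu$, the component of any given vertex has
expected size at most $\ell^2$, and $\omega\le30\Delta^2\ell^4$. Consequently,
\begin{equation}\label{eq:hom}
\tau\le1+p\,(10+4\ln\Delta+8\ln\ell).
\end{equation}
\end{proposition}

\begin{proof}
The tree $T$ has probability proportional to $\prod_{i\in T}w_i^{-1}$. By
Wilson's theorem~\cite{Wilson}, it can be generated as follows. Start from the
ground vertex and go through the other vertices in any order. From each, run a
random walk with conductances $1/w_i$ until it hits the current tree, and add
its loop erasure.

Holding steps do not affect loop erasure. We may therefore use the walk that
jumps to the ground with probability $1/\ell$, and otherwise moves according to
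the doubly stochastic matrix $\I-\B\B^\T/\Delta$. Let $W_0,\dots,W_3$ be
independent such walks from $v_0,\dots,v_3$, used in this order. Let
$\zeta_0,\dots,\zeta_3$ be their numbers of positions before reaching the
ground. These are geometric variables, independent of the moves, with mean
$\ell$ and second moment at most $2\ell^2$.

Condition on the $\zeta_l$. By double stochasticity, the probability that $W_l$
meets a fixed set of $q$ vertices of $\V$, summed over the starting vertex
$v_l$, is at most $q\zeta_l$. If $v_0\leftrightarrow v_1$, then $W_1$ meets
$W_0$ in $\V$. Hence
$\sum_{v_1}\Pr(v_0\leftrightarrow v_1)\le\EE\zeta_0\zeta_1=\ell^2$. Similarly,
if $v_2\leftrightarrow v_3$, then $W_3$ meets $W_0\cup W_1\cup W_2$ in $\V$.

For $i\in S$, let $\nu_i$ be the number of $i'\in S$ such that $\bc_{i'}$ shares
an edge with $\bc_i$. Edge-disjoint cycles are orthogonal. For $\z\in\Cs$, it
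follows that
\[
\|\F\z\|^2\le\sum_{i\in S}\nu_i\langle\z,\bu_i\rangle^2
\le\sum_{e\in\hat\E}w_ez_e^2\sum_{i\in S:\,e\in\bc_i}\nu_i .
\]
Thus $\omega\le\max_e\EE\sum_{i\in S:\,e\in\bc_i}\nu_i$.

Fix $e$ and an endpoint $v_0\in\V$ of $e$. Every vertex of $\V$ on $\bc_i$ is in
the same component as an endpoint of $i$. For each pair $(i,i')$ counted above,
there are therefore endpoints $v_1,v_2\in\V$ of $i$, possibly equal, and an
endpoint $v_3\in\V$ of $i'$, such that $v_0\leftrightarrow v_1$ and
$v_2\leftrightarrow v_3$. Given $v_1$, there are at most $2\Delta+1$ choices of
$(i,v_2)$. Given $v_3$, there are at most $\Delta+1$ choices of $i'$. Summing
first over $v_3$ and then over $v_1$ gives
\[
\omega\le(2\Delta+1)(\Delta+1)\,
\EE\big[\zeta_0\zeta_1\zeta_3(\zeta_0+\zeta_1+\zeta_2)\big]
\le6\Delta^2\cdot5\ell^4 .
\]
Substitution into~\eqref{eq:main} gives~\eqref{eq:hom}.
\end{proof}

On tori and on regular graphs of fixed degree, the relaxation time with $p=1$
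thus grows at most logarithmically in $s/\sigma$. For the baseline sampler it
grows quadratically.

\subsection{Convergence from a Cold Start}

We next return to the initialization used in Proposition~\ref{prop:counter}.

\begin{proposition}\label{prop:cold}
In any Gaussian model of Section~\ref{sec:model}, start the pivoting sampler at
$(S_0,\mathbf 0)$.
\begin{enumerate}
\item[(a)] If $S_0\sim\mu$, then after $t$ steps
\[
\sum_{v\in\V}s_v^2\,\big|\Var(\tilde X_v^{(t)})-\Var_\pi(\tilde X_v)\big|
\le m(1-\delta)^t .
\]
For a fixed $S_0$, the same bound holds with the extra factor $1/\mu(S_0)$.
\item[(b)] For any fixed $S_0$, such as $S_0=\E$, the law of $\Z^{(t)}$ is
within total variation distance $\eta$ of $\pi$ after
$\mathcal O(\tau\log(m/\eta))$ sweeps. The implied constant is absolute.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider first the stationary chain and $f=\|\z\|^2-m$. Then $\Var(f)=2m$,
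and~\eqref{eq:law} gives $(f,K^tf)=2\EE\|\M_t\|_{\mathrm F}^2$. Hence
\begin{equation}\label{eq:frob}
\EE\|\M_t\|_{\mathrm F}^2\le m(1-\delta)^t\qquad\text{if }S_0\sim\mu .
\end{equation}
The law of $\M_t$ does not depend on $\Z^{(0)}$. The sum in (a) equals
$\sum_v\EE\|\M_t^\T\ba_v\|^2$, so (a) follows from~\eqref{eq:frame}
and~\eqref{eq:frob}, and by conditioning on $S_0$.

For $0\le x\le1$, the total variation distance between $\mathcal N(0,1-x)$ and
$\mathcal N(0,1)$ is at most $1-\sqrt{1-x}\le x$. Applying this in an eigenbasis
of $\M_t\M_t^\T$ bounds the distance in (b) by
$\EE\min\{1,\|\M_t\|_{\mathrm F}^2\}$.

We now use~\cite[Theorem 1]{ALOVV}. It states that the down-up walk of a law on
$m$-element sets with a log-concave generating polynomial reaches total
variation distance $\eta$ in $\mathcal O(m\log(m/\eta))$ steps, from any state
in its support. Determinantal laws such as $\mu$ have this property, and steps
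i) and iii) form the down-up walk. Choose $t_0=\mathcal O(m\log(m/\eta))$ so
that the law of $S_{t_0}$ is within $\eta/2$ of $\mu$. Dropping the first $t_0$
factors of $\M_{t_0+t}$ cannot decrease its Frobenius norm.
By~\eqref{eq:frob}, the distance at time $t_0+t$ is at most
$\eta/2+m(1-\delta)^t$.
\end{proof}

By~\eqref{eq:wood}, the recovered primal marginal variances also converge at
rate at most $r$ per sweep.

\subsection{Computational Complexity}

We count arithmetic operations and draws of scalar random variables. The cycles
may be long, so we store the forest $T\cap\E$ in top trees~\cite{AHLT}. Dynamic
trees are used in the same way for the exchange walk in~\cite{RTF,ALOVV}.

In each component, we mark the unique vertex whose ground edge is in $T$. Apart
from at most three edges, the cycle $\bc_i$ consists of at most two paths in the
forest. Their ends are endpoints of $i$ or marked vertices. A step requires the
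following operations:
\begin{itemize}
\item find the marked vertices, and compute $\sum w_e$ and $\sum\pm w_ez_e$
along the paths;
\item add a constant flow along the paths, which implements~\eqref{eq:update};
\item select an edge by its cumulative weight along a path;
\item perform a bounded number of links, cuts, and changes of marks.
\end{itemize}
Each cluster of a top tree stores the two sums for its path, together with a
pending flow increment. These fields are updated in constant time at a join or a
split. By~\cite[Theorems 1, 3, 7, and 9]{AHLT}, each operation takes time
logarithmic in the size of the components involved.

A step therefore costs $\mathcal O(\log n)$ operations. The memory requirement
is $\mathcal O(m)$, and so is the cost of reading out $\z$. One relaxation time
consists of $m\tau/p\le m(1/p+H_m)$ steps.

In a homogeneous model with $S\sim\mu$, each of the at most $3m$ edges of
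$\hat G$ is selected with conditional probability at most $1/m$.
Proposition~\ref{prop:hom} and Jensen's inequality then bound the expected cost
of a step by $\mathcal O(\log(2\ell))$. For fixed $\Delta$, $s/\sigma$, and $p$,
a sweep thus costs $\mathcal O(m)$ operations, as it does for the baseline
sampler. This completes the proof of the entries of Table~\ref{tab:compare}.

The baseline sampler retains two advantages. Its updates take constant time,
which matters when $s/\sigma$ is small or moderate. On well-connected graphs,
its rate for linear statistics of $\tilde\X$ can also be below $e^{-1}$. Since
both samplers preserve $\pi$, baseline sweeps can be appended to a run of the
pivoting sampler.

\section{Future Work}\label{sec:future}

\begin{itemize}
\item Theorem~\ref{thm:main} concerns variance. We do not know whether the
joint chain contracts relative entropy at a comparable rate.
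\item The Appendix shows that the logarithm in~\eqref{eq:main} is necessary
when step i) is uniform. A rule that favors long cycles might need fewer pivots.
\item Our results are theoretical. Experiments are needed to find the coupling
strength at which pivoting repays the overhead of dynamic trees.
\end{itemize}

\section{Conclusion}

The rate of the dual Gibbs sampler of~\cite{KM} is independent of the graph, but
it deteriorates at strong coupling, even for marginal variances. Random changes
of the information set remove this dependence. With logarithmically many pivots
per update, the relaxation time is within a factor $1+\varepsilon$ of that for
independent variables, uniformly over graphs, variances, and statistics.

\appendix[Convergence Rates for Diamond Graphs]

Let $G_0$ be a single edge, directed from a source to a sink. The graph $G_k$
consists of two parallel \emph{branches}, each made of two copies of $G_{k-1}$
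in series, called its \emph{halves}. For $L\ge2$, let $G$ be $G_L$ with its
source and sink identified. This is a simple connected graph with $m=4^L$ edges.

\begin{proposition}\label{prop:lower}
For the homogeneous model on $G$ with $\sigma=1$ and $s$ sufficiently large,
$\tau\ge pL/28$ for every $p\in(0,1]$. Hence the bound $1+pH_m$ is tight up to
an absolute constant factor.
\end{proposition}

\begin{proof}
Call each copy of $G_k$ in the construction a \emph{block} of level $k$. A
\emph{crossing} of a block or of a branch is a path inside it from its source to
its sink. Crossings are directed, and at level $k$ they have $2^k$ edges.

For $\Phi\subset\E$, let $h_\Phi(e)$ be the number of $k\in\{1,\dots,L\}$ such
that $e$ lies on a crossing of its level-$k$ block that is contained in $\Phi$.
Define
\[
\theta_\Phi(\z)=\sum_{e\in\E}\big(L-h_\Phi(e)\big)z_e,\qquad
f(S,\z)=\theta_{T\cap\E}(\z).
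\]

\emph{The variance.} A forest $\Phi$ contains at most one crossing of each
block. Hence $\sum_eh_\Phi(e)\le\sum_{k=1}^L4^{L-k}2^k\le m$. The vector equal
to one on $\E$ and zero on the ground edges is a circulation of norm $\sqrt m$.
On this vector, $\theta_\Phi$ is at least $(L-1)m$. Therefore
\begin{equation}\label{eq:A1}
\Var(f)\ge(L-1)^2m .
\end{equation}

\emph{The effect of adding an edge.} We claim that every forest $\Phi$ satisfies
\begin{equation}\label{eq:A2}
\sum_{e\in\E\setminus\Phi}\ \sum_{e'\in\E}
\big(h_{\Phi\cup\{e\}}(e')-h_\Phi(e')\big)^2\le6Lm .
\end{equation}
Call a block or branch \emph{crossed} if $\Phi$ contains a crossing of it. At
most one branch of a block is crossed. Call a sub-block $b$ of a block $b'$
\emph{exposed} in $b'$ if some crossing of $b'$ passes through $b$ and has all
its edges outside $b$ in $\Phi$. In an uncrossed branch, all exposed sub-blocks
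lie in one uncrossed half, and they are exposed in that half.

Consider exposed sub-blocks $j$ levels below a block. Let $x_j$ be their maximal
number in an uncrossed block, and $y_j$ their maximal number in any block. Then
$x_0=y_0=1$, $x_j\le2x_{j-1}$, and $y_j\le2y_{j-1}+x_{j-1}$. Thus $x_j\le2^j$
and $y_j\le2^j(1+j/2)$.

Call $(e,e')$ a \emph{new pair} of a block if $e'$ lies on a crossing of the
block contained in $\Phi\cup\{e\}$, but on none contained in $\Phi$. Both edges
then lie in the block. By induction, a block of level $k$ has at most $4^k$ new
pairs. Indeed, a crossed branch contributes only new pairs of its halves, at
most $2\cdot4^{k-1}$ in total. In an uncrossed branch, $e$ must be exposed,
which leaves at most $x_{k-1}\le2^{k-1}$ choices. Each creates a single
crossing, because $\Phi$ is a forest, and so gives at most $2^k$ choices of
$e'$.

The difference in~\eqref{eq:A2} is the number of levels in $\{1,\dots,L\}$ at
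which $(e,e')$ is a new pair. If it is new at levels $k$ and $k+j$, then its
level-$k$ block is exposed in its level-$(k+j)$ block. The number of such pairs
is at most $4^{L-k-j}\,y_j\,4^k\le m2^{-j}(1+j/2)$. Expanding the square bounds
the left side of~\eqref{eq:A2} by $2Lm\sum_{j\ge0}2^{-j}(1+j/2)=6Lm$.

\emph{The Dirichlet form.} Let $S\sim\mu$, let $i\in S$ be uniform, and put
$\Phi=T\cap\E$ and $\Phi'=(T\cup\{i\})\cap\E$. Suppose that $\bc_i$ lies in $G$.
There are two cases.
\begin{itemize}
\item It is a crossing of $G_L$. Then $h_{\Phi'}=L$ on it.
\item It is the union of two crossings of one block, traversed in opposite
directions. These have equal lengths, and either can replace the other inside a
longer crossing. Hence $h_{\Phi'}$ is constant on their union.
\end{itemize}
In both cases $\theta_{\Phi'}(\bu_i)=0$. If $\bc_i$ passes through the ground
vertex, then $\|\bc_i\|^2\ge2s^2$, and so $|\theta_{\Phi'}(\bu_i)|\le Lm/s$.

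The function $f'=\theta_{\Phi'}(\z-\langle\z,\bu_i\rangle\bu_i)$ depends only on
$S\setminus\{i\}$ and $\z$, and it is constant along $\bu_i$. The orthogonal
projection of $f$ onto such functions is $JDf$. Therefore
$d_m+d_*\le\EE(f-f')^2$. Moreover,
\[
f-f'=(\theta_\Phi-\theta_{\Phi'})(\z)
+\langle\z,\bu_i\rangle\,\theta_{\Phi'}(\bu_i).
\]
Since $\Cov(\tilde\Y)\preceq\I$, the first term has second moment at most $6L$
by~\eqref{eq:A2}. The second tends to zero in $L^2$ as $s\to\infty$. For large
$s$, it follows that $d_m+p\,d_*\le7L$. With~\eqref{eq:A1}, this gives
$\tau\ge p(L-1)^2/(7L)\ge pL/28$. The last assertion follows because $\tau\ge1$
and $H_m\le1+L\ln4$.
\end{proof}

\end{document}
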